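# On the Sample Complexity of Testing Whether Two Quantum States Commute with Single-Copy Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given copies of two unknown $d$-dimensional states, commutativity testing asks whether they commute or are $\varepsilon$-far in trace distance from every commuting pair. We show that its sample complexity with adaptive single-copy measurements is

$$N(d,\varepsilon)=\min\left\{\frac{d^{17/7}}{\varepsilon^{16/7}},\ \frac{d^{5/2}}{\varepsilon^{2}}\right\},$$

up to a factor $d^{o(1)}$, whenever $1/\mathrm{poly}(d)\le\varepsilon\le 1/60$. No assumption is made on the states. The upper bound $\widetilde O(N(d,\varepsilon))$ holds for all $\varepsilon$ and uses at most two rounds of measurements. The lower bound allows arbitrary adaptivity. It combines moment matching for non-commuting matrices with a proof that an adaptive protocol cannot avoid noise placed on a hidden subspace.

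The same tools show that, for every fixed integer $k\ge3$, estimating $\operatorname{tr}\rho^k$ to a sufficiently small constant relative error takes $\widetilde\Theta(d^{3-2/(k-1)})$ adaptive single-copy measurements.

## 1 Introduction

We study *commutativity testing*. We receive copies of two unknown states $\rho,\sigma\in\mathbb C^{d\times d}$ and must decide, with probability at least $0.99$, whether

$$[\rho,\sigma]=0\qquad\text{or}\qquad \|\rho-\rho'\|_{\rm tr}+\|\sigma-\sigma'\|_{\rm tr}\ge\varepsilon\ \text{ for all commuting states }\rho',\sigma'.$$

Two states commute exactly when they are classical distributions in a common basis, and exactly when they can be broadcast [BCFJS96]. The task is thus to decide whether a source is classical when the basis is unknown.

We work in the single-copy model. At each step the protocol chooses one of the two states and measures a fresh copy of it. In an adaptive protocol, both choices may depend on earlier outcomes.

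In this model, certification and equivalence testing in trace distance cost $\Theta(d^{3/2}/\varepsilon^2)$ copies [BCL20, CLO22, CHLL22], and tomography costs $\Theta(d^3/\varepsilon^2)$ [CHLLS23]. Seyfried, Sen and Tomamichel [SST26] treat decision gaps in fidelity by adapting a framework from distribution testing [DK16]. They partially learn the states and then call an $\ell_2$ equivalence tester. They ask whether this framework gives optimal quantum testers or whether more basic subroutines exist, and how much adaptivity contributes.

An $\ell_2$ equivalence tester estimates a polynomial of degree two in the states. Non-commutativity first appears at degree four, in $\|[\rho,\sigma]\|_2^2$. This leads to the following question:

> *What does it cost to test a property of higher degree with single-copy measurements, and does partial learning remain the right approach?*

For commutativity we determine the exponents of both $d$ and $\varepsilon$. Partial learning does give an optimal tester, once the equivalence subroutine is replaced by a weighted $\ell_2$ test of the commutator.

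### 1.1 Our Results

**Theorem 1.1 (Commutativity Testing).** *For all $d$ and $\varepsilon\in(0,1)$, commutativity can be tested with $\widetilde O(d^{5/2}/\varepsilon^2)$ non-adaptive single-copy measurements. It can also be tested with $\widetilde O(d^{17/7}/\varepsilon^{16/7})$ single-copy measurements made in two rounds.*

The second bound is the smaller one when $\varepsilon>d^{-1/4}$. Our main result is that neither can be improved by a polynomial factor in its regime.

**Theorem 1.2 (Adaptive Lower Bound).** *Fix $\gamma,\kappa>0$. For all sufficiently large $d$ and all $d^{-\kappa}\le\varepsilon\le1/60$, every adaptive single-copy commutativity tester needs at least $d^{-\gamma}N(d,\varepsilon)$ copies.*

In this range, rounds beyond the second save at most a factor $d^{o(1)}$. We know of no earlier single-copy tester for this problem that improves on tomography.

The tools apply at every degree. As an application we treat Rényi entropies of integer order.

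**Theorem 1.3 (Moment Estimation).** *For every integer $k\ge3$ there is $\delta_k>0$ with the following property. For each fixed $\delta\in(0,\delta_k]$, estimating $\operatorname{tr}\rho^k$ to relative error $\delta$ with adaptive single-copy measurements takes $\widetilde\Theta(d^{3-2/(k-1)})$ copies. Two rounds suffice.*

The best earlier upper bound we know is $O(d^{3-2/k})$ [PTTW25]. With collective measurements the complexity is $\Theta(d^{2-2/k})$ [AISW20]. The single-copy case $k=2$ is settled in [LW26].

| Task | Exponent of $d$ | Reference |
|---|---|---|
| Equivalence testing | $3/2$ | [CLO22, CHLL22] |
| Estimating $\operatorname{tr}\rho^k$, $k\ge3$ | $3-2/(k-1)$ | Theorem 1.3 |
| Commutativity testing | $17/7$ | Theorems 1.1 and 1.2 |
| Tomography | $3$ | [CHLLS23] |

*Table 1: Optimal exponents for adaptive single-copy measurements at small constant accuracy.*

### 1.2 Discussion

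Moment matching for randomly rotated states gives collective lower bounds in [FOW26, Wan26]. It gives single-copy lower bounds for additive-error moment estimation in [Liu26]. Lee and Wadhwa [LW26] derive adaptive lower bounds from a classical problem with noisy Gaussian queries, and we use a reduction of the same kind.

Hiding a signal behind heavy elements goes back to [BFRSW00]. It also underlies the two regimes of classical conditional independence testing [CDKS18], and a quantum version for collective measurements appears in [Sve26]. Our expansion on the unitary group is a form of the Schwinger–Dyson method [CGM09].

The main new ingredients are Proposition 5.5 and Lemma 5.7. Together they show that noise in the *state* limits what an adaptive protocol gains from repeating a measurement, even when the noise and the signal have orthogonal supports.

We leave the following questions open:

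- Is the second round necessary when $\varepsilon\gg d^{-1/4}$?
- Can the factor $d^{-\gamma}$ and the condition $\varepsilon\ge d^{-\kappa}$ be removed?
- What is the dependence on $\varepsilon$ when the gap is measured in fidelity?

## 2 Overview of our Results

### 2.1 The Tester

With $n$ copies we learn both states to precision $\eta\approx\sqrt{d/n}$ in operator norm. The estimates define a weighted $\ell_2$ norm that suppresses the directions in which the commutator amplifies noise. We prove that a pair whose commutator is small in this norm is close to a commuting pair.

The squared norm contains four factors of $\rho$ or $\sigma$. Estimating all four by tomography costs $d^{5/2}/\varepsilon^2$ copies. Alternatively, we estimate three of them and measure the resulting observable on the fourth. This helps because a state has at most $1/\eta$ eigenvalues above $\eta$, and it gives the exponent $17/7$.

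### 2.2 The Lower Bound

The signal is a pair of reflections of amplitude about $\varepsilon$. We turn a commuting pair into an anticommuting one while keeping all trace moments of degree at most three fixed. Proposition 5.5 bounds the resulting change in the transcript in terms of $J$, the largest amount of information that the protocol collects about any one matrix direction.

Adding independent Gaussian noise to the two states would limit $J$, but it would destroy commutativity. We therefore put the signal and the two noise matrices on three orthogonal subspaces. Lemma 5.7 shows that this limits $J$ just as well, because the protocol cannot locate those subspaces.

When $\varepsilon>d^{-1/4}$, the required noise can be too large for the matrices to stay positive. A second use of moment matching replaces it by heavy positive eigenvalues just below the learning threshold.

## 3 Preliminaries

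Hermitian matrices form a real Hilbert space $\mathrm{Herm}_d$ with $\langle A,B\rangle=\operatorname{tr}AB$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|_{\rm tr}=\frac12\|\cdot\|_1$, and $\tau=\frac1d\operatorname{tr}$. The operator norm of a tuple is the largest norm of an entry. We write $M^U=UMU^\dagger$, acting entrywise on tuples.

For an orthonormal basis $\{H_j\}$ of $\mathrm{Herm}_d$,

$$\sum_jH_jMH_j=\operatorname{tr}(M)I,\qquad \sum_j\operatorname{tr}(H_jM)H_j=M.\tag{1}$$

**Fact 3.1** ([GKKT20, HKP20]). *Measure $n\ge d$ copies of $\rho$ with the uniform POVM, obtaining unit vectors $z_t$, and put $\hat\rho=\frac1n\sum_t((d+1)z_tz_t^\dagger-I)$. Then $\hat\rho$ is unbiased and has covariance operator at most $3/n$. With probability $0.999$, $\|\hat\rho-\rho\|\le c_0\sqrt{d/n}$, where $c_0\ge1$ is universal.*

By (1), a centered random Hermitian matrix $W$ with covariance at most $v$ satisfies $\mathbb EW^2\le vdI$.

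Let $\partial_j$ denote the derivative along $U\mapsto e^{itH_j}U$ at $t=0$. The group $SU(d)$ has Ricci curvature $d/2$ in the Hilbert–Schmidt metric [AGZ10, App. F]. The matrix moment inequality of Huang and Tropp therefore gives the following.

**Fact 3.2** ([HT21]). *Let $\pi\propto e^{S(U)}dU$ on $SU(d)$, where the Hessian of $S$ is at most $d/4$. Let $F$ be a smooth function with values in $\mathrm{Herm}_D$ and $\sum_j(\partial_jF)^2\le vI$. Then, for every integer $p\ge1$,*

$$\mathbb E_\pi\operatorname{tr}(F-\mathbb E_\pi F)^{2p}\le D\,(8pv/d)^p.$$

All our functions ignore the phase of $U$, so we do not distinguish $SU(d)$ from $U(d)$.

## 4 Testing Commutativity

This section proves Theorem 1.1.

### 4.1 Almost Commuting Matrices

We need a trace-norm relative of the known bounds for almost commuting matrices, such as those in [KS16].

**Lemma 4.1.** *Let $X,Y$ be Hermitian with norm at most $2$, and let $L\ge1$ be an integer. In some orthonormal basis, their off-diagonal parts satisfy*

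$$\|X_{\rm off}\|_2^2+\|Y_{\rm off}\|_2^2=O\big(L\log(2d)\,\|[X,Y]\|_1+d(2/3)^{2L}\big).$$

*Proof.* Suppose that $X$ has the larger spectral width $s>0$. Choose a threshold uniformly in the middle third of its spectral interval. Split the space into the two corresponding spectral subspaces, and delete the entries of $Y$ between them.

In a sorted eigenbasis of $X$, the expected squared norm of the deleted part is at most

$$\frac3s\sum_{i,j}|Y_{ij}|^2|x_i-x_j|\le\frac3s\,\|\mathcal S(Y)\|\,\|[X,Y]\|_1 ,$$

where $\mathcal S$ multiplies entry $(i,j)$ by $\operatorname{sgn}(i-j)$. This map annihilates $I$ and has norm $O(\log 2d)$ with respect to the operator norm [KP70]. Hence $\|\mathcal S(Y)\|=O(s\log2d)$, and some threshold costs $O(\log 2d)\|[X,Y]\|_1$.

Repeat this inside every block, for $2L$ rounds. The new commutators are diagonal blocks of the old one, so the sum of their trace norms never increases. Compression does not increase spectral widths, and two rounds reduce the larger width by a factor $2/3$. The final widths are at most $4(2/3)^L$. Any basis that respects the final blocks now gives the claim. ∎

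### 4.2 Partial Learning

We use a constant number of batches of $n$ copies. If the chosen $n$ exceeds $d^3/\varepsilon^2$, tomography already proves the theorem. We may therefore assume that

$$\eta:=c_0\sqrt{d/n}\in[\varepsilon/d,1].$$

Obtain estimates $\rho_0,\sigma_0$ from Fact 3.1, and condition on both having error at most $\eta$. Let $\mathcal D_A(B)=i[A,B]$, an antisymmetric operator on $\mathrm{Herm}_d$. Define

$$\mathcal M=\big(1+\eta^{-2}(\mathcal D_{\rho_0}\mathcal D_{\rho_0}^*+\mathcal D_{\sigma_0}\mathcal D_{\sigma_0}^*)\big)^{-1},\qquad \Delta=i[\rho,\sigma],\qquad \mu=\langle\Delta,\mathcal M\Delta\rangle .$$

Since $\|\mathcal D_{\rho-\rho_0}\|\le2\eta$, and likewise for $\sigma$,

$$\|\mathcal M^{1/2}\mathcal D_\rho\|\le3\eta,\qquad\|\mathcal M^{1/2}\mathcal D_\sigma\|\le3\eta.\tag{2}$$

**Lemma 4.2.** *If the pair is $\varepsilon$-far from commuting, then $\mu\ge\mu_0:=c\,\varepsilon^4/(d^3\log^4(2d/\varepsilon))$, for a universal $c>0$.*

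*Proof.* Put $H=\mathcal M\Delta$, $B_1=\eta^{-2}\mathcal D_{\rho_0}^*H$ and $B_2=\eta^{-2}\mathcal D_{\sigma_0}^*H$. Then

$$\Delta=H+\mathcal D_{\rho_0}B_1+\mathcal D_{\sigma_0}B_2,\qquad \|H\|_2^2+\eta^2\big(\|B_1\|_2^2+\|B_2\|_2^2\big)=\mu .$$

For $X=\rho+B_2$ and $Y=\sigma-B_1$ we get

$$i[X,Y]=H+\mathcal D_{\rho_0-\rho}B_1+\mathcal D_{\sigma_0-\sigma}B_2-i[B_2,B_1].$$

Thus $\|[X,Y]\|_1\le5\sqrt{d\mu}+2\mu/\eta^2$.

Suppose that $\mu<\mu_0$. Then $\|B_i\|_2^2\le\mu/\eta^2=O(c\,\varepsilon^2/d)$. Lemma 4.1 with $L=O(\log(2d/\varepsilon))$ gives a basis in which $\|\rho_{\rm off}\|_2^2+\|\sigma_{\rm off}\|_2^2\le\varepsilon^2/d$, provided that $c$ is small. Dephasing both states in this basis yields a commuting pair at distance less than $\varepsilon$. ∎

### 4.3 Testing

Take fresh estimates $\rho_1=\rho+W$ and $\sigma_1=\sigma+V$, and let $K=\mathcal M^{1/2}(i[\rho_1,\sigma_1])$. Its mean is $\mathcal M^{1/2}\Delta$, and its error is

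$$\mathcal M^{1/2}\big(\mathcal D_\rho V-\mathcal D_\sigma W+i[W,V]\big).$$

Fact 3.1 and (1) give $\mathbb E\|[W,B]\|_2^2\le12d\|B\|_2^2/n$ for every Hermitian $B$. Together with (2), this shows that the covariance $\Sigma$ of $K$ has $\|\Sigma\|=O(d/n^2)$.

Let $K'$ be independent of $K$, with the same mean and with covariance $\Sigma'$. Then $\langle K,K'\rangle$ has mean $\mu$, and

$$\operatorname{Var}\langle K,K'\rangle\le\mu(\|\Sigma\|+\|\Sigma'\|)+\|\Sigma\|\operatorname{tr}\Sigma'.\tag{3}$$

**Non-adaptive estimator.** Take $K'$ to be an independent copy of $K$. The variance is

$$O(\mu d/n^2+d^4/n^4).\tag{4}$$

All measurements here are uniform POVMs, since $\mathcal M$ enters only in post-processing.

**Two-round estimator.** Take another estimate $\sigma_2$ and form the observable $Q=\mathcal D_{\sigma_2}\mathcal M^{1/2}K$. Measure $Q$ on $n$ fresh copies of $\rho$ and average the results. The conditional mean is

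$$\operatorname{tr}\rho Q=\langle K,K'\rangle,\qquad K'=\mathcal M^{1/2}\mathcal D_\rho\sigma_2.$$

By (2), $\|\Sigma'\|=O(d/n^2)$. To bound the trace, split $\rho=\rho_>+\rho_\le$ at the eigenvalue $\eta$.

- The matrix $\rho_>$ has rank at most $1/\eta$. So $\mathcal M^{1/2}\mathcal D_{\rho_>}$ has rank at most $2d/\eta$, and its norm is at most $4\eta$.
- The operator $\mathcal D_{\rho_\le}$ has squared Hilbert–Schmidt norm at most $2d\|\rho_\le\|_2^2\le2d\eta$.

Hence $\operatorname{tr}\Sigma'=O(d\eta/n)$.

The last measurement adds variance at most $\mathbb E\operatorname{tr}(\rho Q^2)/n$. By (2), $\|\mathbb EQ\|_2^2\le9\eta^2\mu$. For $\|B\|_2=1$, conditioning on $\sigma_2$ gives

$$\operatorname{Var}\langle B,Q\rangle\le\|\Sigma\|\,\mathbb E\|\mathcal M^{1/2}\mathcal D_{\sigma_2}B\|_2^2+\frac3n\|[B,\mathcal M\Delta]\|_2^2=O(d^2/n^3+\mu/n).$$

By (1), the added variance is $O(\mu d/n^2+d^2\eta^2/n^3)$. With (3), the total variance is

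$$O(\mu d/n^2+d^2\eta/n^3)=O(\mu d/n^2+d^{5/2}/n^{7/2}).\tag{5}$$

### 4.4 The Sample Complexity

*Proof of Theorem 1.1.* Accept if the estimate is below $\mu_0/2$. Commuting pairs have $\mu=0$, and far pairs have $\mu\ge\mu_0$.

By Chebyshev's inequality, it suffices that $d/n^2\ll\mu_0$ and that the last term in (4) or (5) is a small multiple of $\mu_0^2$. The first condition holds with $n=\widetilde O(d^2/\varepsilon^2)$. The second holds with $n=\widetilde O(d^{5/2}/\varepsilon^2)$ for (4), and with $n=\widetilde O(d^{17/7}/\varepsilon^{16/7})$ for (5). ∎

## 5 Lower Bounds for Gaussian Queries

Let $\mathcal H=\mathrm{Herm}_d^q$ with $q\in\{1,2\}$, and put $\ell=\log d$. From now on $d$ is large, and implicit constants may depend on parameters that are declared fixed.

**Definition 5.1.** A *strategy* with input $X\in\mathcal H$ makes $T\le d^{O(1)}$ adaptive queries $A_t\in\mathcal H$. It receives $y_t=\langle A_t,X\rangle+\xi_t$, where the $\xi_t$ are independent standard Gaussians. It has *budget* $b$ if it always satisfies

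$$\sum_tA_{t,i}^2\le b^2d^2I\qquad\text{for each }i.$$

Its *information operator* is the positive operator $\mathcal F=\sum_tA_t\langle A_t,\cdot\rangle$ on $\mathcal H$.

Our bounds are uniform over strategies, so we fix any internal randomness when proving them.

Let $p_X(y)$ be the density of the transcript. Put

$$Y=\sum_t\xi_tA_t,\qquad Y'=\sum_t\xi'_tA_t,\qquad \Xi=Y+iY',$$

where the $\xi_t'$ are fresh standard Gaussians. Write $\mathbb E'$ for the average over them, and extend $\langle\cdot,\cdot\rangle$ bilinearly to complex tuples. Then

$$\frac{p_{X+E}(y)}{p_X(y)}=e^{\langle Y,E\rangle-\langle E,\mathcal FE\rangle/2}=\mathbb E'e^{\langle\Xi,E\rangle}.\tag{6}$$

In particular, $R(\nabla)p_X(y)=p_X(y)\,\mathbb E'R(\Xi)$ for every polynomial $R$, where $\nabla$ acts on $X$.

The process $\operatorname{tr}\exp\big(\lambda\sum_{s\le t}\xi_sA_{s,i}-\frac{\lambda^2}2\sum_{s\le t}A_{s,i}^2\big)$ is a supermartingale [Tro11]. Therefore

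$$\Pr[\|Y\|\ge ubd]\le4de^{-u^2/2},\qquad \Pr[\|Y'\|\ge ubd]\le4de^{-u^2/2}.\tag{7}$$

### 5.1 Two Reductions

**Lemma 5.2 (Simulating measurements).** *Consider an adaptive single-copy protocol with $n$ copies, where $d\ell^2\le n\le d^{O(1)}$. There is a strategy with $b^2=40n\ell^2/d^3$ whose queries have the form $\ell z_tz_t^\dagger$ in one entry $i_t$, with $z_t$ a unit vector, and which has the following property.*

*If every $X_i\ge-I/2$, its output is within total variation distance*

$$o(1)+O(1+\|X\|)\sum_t\Pr[z_t^\dagger X_{i_t}z_t>2]$$

*of the protocol's output on the states $(I+X_i)/\operatorname{tr}(I+X_i)$.*

*Proof.* Refine each POVM to rank one. It is then described by a law $\nu$ on unit vectors with $\mathbb E_\nu zz^\dagger=I/d$. Its outcome has $\nu$-density proportional to $1+z^\dagger X_iz$.

To simulate it, propose $z\sim\nu$ and query $\ell zz^\dagger$. Accept with probability $(1+y/\ell)/4$, clipped to $[0,1]$, and repeat until a proposal is accepted. Abort after $20n$ proposals in total, or before the budget would be exceeded.

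Each proposal is accepted with probability at least $1/9$. The matrix Freedman inequality [Tro11] gives $\sum_tz_tz_t^\dagger\le(40n/d)I$ with probability $1-o(1)$. So an abort has probability $o(1)$.

If $z^\dagger X_iz\le2$, the acceptance probability is $(1+z^\dagger X_iz)/4\pm e^{-\Omega(\ell^2)}$. One simulated measurement therefore has error

$$O(1+\|X\|)\,\nu(z^\dagger X_iz>2)+e^{-\Omega(\ell^2)}.$$

The probability in this bound is the probability that the first proposal for this measurement has $z^\dagger X_iz>2$. Couple the two processes and sum over the measurements begun before an abort. ∎

**Lemma 5.3 (Absorbing noise).** *Let $G$ be a centered Gaussian in $\mathcal H$ with known covariance $\mathcal C$. A strategy of budget $b$ on input $X+G$ can be simulated exactly by a strategy of budget $b$ on input $X$. At each time, the information operator of the simulating strategy is $\mathcal I=\mathcal F(1+\mathcal C\mathcal F)^{-1}$.*

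*Proof.* Let $\mathbf A=\mathbf A(y)$ be the matrix whose rows are the queries. Averaging over $G$ gives the Gaussian density with mean $\mathbf AX$ and covariance $I+\mathbf A\mathcal C\mathbf A^{T}$, evaluated at $y$.

Write this covariance as $\mathbf L\mathbf L^T$, with $\mathbf L$ its lower triangular Cholesky factor. Row $t$ of $\mathbf L$ depends only on $A_1,\dots,A_t$. Hence $y\mapsto\mathbf L^{-1}y$ is an invertible triangular change of variables. Its image is distributed as the transcript of an adaptive strategy with queries $\mathbf L^{-1}\mathbf A$.

The information operator of that strategy is $\mathbf A^T(\mathbf L\mathbf L^T)^{-1}\mathbf A=\mathcal I\le\mathcal F$. Finally, $\sum_tA_{t,i}^2$ is a positive linear function of $\mathcal F$, so the budget does not increase. ∎

### 5.2 Expansion on the Unitary Group

A *monomial* is a product of normalized traces of words. Each letter of a word is either *fixed*, meaning independent of $U$, or *rotated*, meaning of the form $M^U$. A monomial is bounded by the product of the operator norms of its letters. Below, $U$ is Haar random.

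**Lemma 5.4.** *Fix $k\ge1$, and let $\phi$ be a monomial with a fixed number of letters. There are polynomials $P(W)$ and $R(W,U)$ in $W$, with $P$ independent of $U$, such that for every complex tuple $W$,*

$$\mathbb E\big[\phi\,e^{\langle W,X^U\rangle}\big]=\mathbb E\big[(P(W)+R(W,U))\,e^{\langle W,X^U\rangle}\big].$$

*Both are linear combinations of monomials. The coefficients do not depend on the values of the letters, and their absolute values sum to $O(1)$. Each monomial consists of the letters of $\phi$, together with $j$ letters $W_i/d$ and $j$ letters $X_i^U$. We have $j<k$ in $P$, and $j=k$ in $R$.*

*Proof.* A trace with no fixed letter is independent of $U$. In each other trace, group cyclically consecutive rotated letters into maximal *runs*. Choose a run $M^U$. By (1),

$$-\sum_j\partial_j^2M^U=2d\,(M^U-\tau(M)I).\tag{8}$$

Use (8) to substitute for this run, and integrate by parts once. By (1), the monomial is replaced by $O(1)$ monomials of four kinds.

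1. The run is replaced by $\tau(M)$.
2. The derivative hits another run in the same trace. That trace splits in two, with coefficient $\pm1/2$. Both parts contain a fixed letter.
3. The derivative hits a different trace. The two traces merge, with coefficient $\pm1/(2d^2)$.
4. The derivative hits the exponential. Letters $W_i/d$ and $X_i^U$ are inserted, with coefficient $\pm1/2$.

Iterate. A branch is placed in $R$ when it reaches $k$ insertions. It is placed in $P$ if it runs out of runs before that.

Consider the number of runs, plus the number of fixed letters, minus the number of traces containing a fixed letter. This quantity is non-negative. It decreases in cases 1 and 2, grows by at most one in case 3, and grows by at most two in case 4.

A branch with $g$ merges therefore has length $O(g+1)$. All such branches together have weight at most $C^{g+1}d^{-2g}$, for a constant $C$. For large $d$ the expansion converges absolutely, and the weight of unfinished branches tends to zero. ∎

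By (6) with base point $0$, the function $X\mapsto p_X(y)$ is an average of exponentials. Consequently, if $Q(W,U)$ is polynomial in $W$ and $\mathbb E[Q(W,U)e^{\langle W,X^U\rangle}]=0$ for all $W$, then for every fixed transcript $y$,

$$\mathbb E_U\big[p_{X^U}(y)\,\mathbb E'Q(\Xi,U)\big]=0.\tag{9}$$

Here $\Xi$ is formed from the residuals $\xi_t=y_t-\langle A_t,X^U\rangle$.

### 5.3 Moment Matching

**Proposition 5.5.** *Fix $k\ge2$. Let $X_s$, $s\in[0,1]$, be a $C^1$ path in $\mathcal H$ with $\|X_s\|,\|\dot X_s\|\le a$. Suppose that the trace of every word of length less than $k$ in the entries of $X_s$ is constant along the path.*

*If a strategy has budget $b$ and always satisfies $\mathcal F\le J$, then its transcripts on $X_0^U$ and $X_1^U$ have total variation distance*

$$O\big(\sqrt{Jd}\;a^kb^{k-1}\ell^k\big).$$

*Proof.* Fix $s$ and drop it from the notation.

*Step 1: the low degrees cancel.* Apply Lemma 5.4, with $k-1$ insertions, to each term of

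$$\langle W,\dot X^U\rangle=d^2\sum_i\tau\big((W_i/d)\dot X_i^U\big).$$

This gives $\partial_s\mathbb Ee^{\langle W,X^U\rangle}=\mathbb E[(P+R)e^{\langle W,X^U\rangle}]$, where $\deg P<k$ and $R$ is homogeneous of degree $k$ in $W$.

The Haar moments of $X^U$ of order less than $k$ depend only on traces of words of length less than $k$. So the left side vanishes to order $k$ at $W=0$. Hence $P(W)\,\mathbb Ee^{\langle W,X^U\rangle}$ does too, which forces $P=0$.

Hölder's inequality, applied to the monomials in $R$, gives

$$\|\nabla_WR(W,U)\|_2=O\big(\sqrt d\,a^k(\|W\|/d)^{k-1}\big).\tag{10}$$

By (6) and (9), $\partial_s\mathbb E_Up_{X^U}(y)=\mathbb E_U[p_{X^U}(y)\Psi]$, where $\Psi=\mathbb E'R(\Xi,U)$. It remains to bound $\mathbb E|\Psi|$ for each fixed $U$.

*Step 2: a martingale representation.* Pad $T$ to a power of two with zero queries. Write $\xi_t=B_t-B_{t-1}$ for a Brownian motion $B$, and do the same for $\xi'_t$. This extends $\Xi$ to a process $\Xi_u$ for $u\in[0,T]$, with query $A_{\lceil u\rceil}$ at time $u$. Put

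$$\Psi_u=\mathbb E'R(\Xi_u,U),\qquad M_u=\mathbb E'\nabla_WR(\Xi_u,U).$$

Both are linear combinations of derivatives at $E=0$ of the exponential martingale in (6). So both are martingales. They start at zero, and $d\Psi_u=\langle M_u,A_{\lceil u\rceil}\rangle\,dB_u$. Thus

$$\mathbb E|\Psi|^2=\mathbb E\int_0^T|\langle M_u,A_{\lceil u\rceil}\rangle|^2\,du.$$

*Step 3: a dyadic decomposition.* We argue as in the Rademacher–Menshov inequality. The value $M_u$ is its increment over $[\lfloor u\rfloor,u]$, plus at most one increment of each dyadic length. The increment of a given length is over the dyadic interval just before the one containing $u$.

On any interval $\mathsf I$, the hypothesis $\mathcal F\le J$ gives

$$\int_{\mathsf I}|\langle V,A_{\lceil u\rceil}\rangle|^2\,du\le J\|V\|_2^2$$

for all $V$ simultaneously. Since martingale increments are orthogonal, each dyadic length contributes at most $J\,\mathbb E\|M_T\|_2^2$. The increments over $[\lfloor u\rfloor,u]$ contribute at most the same amount, because $\|A_t\|_2^2\le J$.

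By Cauchy–Schwarz, (10) and (7),

$$\mathbb E|\Psi|^2\le(1+\log_2T)^2J\,\mathbb E\|M_T\|_2^2=O\big(\ell^2Jd\,a^{2k}(b\ell)^{2k-2}\big).$$

Taking square roots and integrating over $s$ proves the claim. ∎

### 5.4 What a Strategy Cannot Locate

In this subsection, a strategy of budget $b$ runs on $X^U$, where $b\|X\|=O(d^{-\gamma})$ for a fixed $\gamma>0$. For Hermitian $W\in\mathcal H$ with $\|W\|\le2bd\ell$, define the tilted law

$$\pi_W\propto e^{\langle W,X^U\rangle}dU.$$

The Hessian of the exponent is at most $8\|W\|\|X\|=o(d)$, so Fact 3.2 applies to $\pi_W$. The true posterior of $U$ can be much more concentrated than these laws. Even so, they control its polynomial moments.

**Lemma 5.6.** *For each transcript $y$, let $\phi_y$ be a linear combination of monomials with $O(1)$ letters. Suppose that the norms of the letters and the absolute sum of the coefficients are at most $d^{O(1)}$.*

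*If $|\mathbb E_{\pi_W}\phi_y|\le\delta$ for all $y$ and all $W$ as above, then, for every fixed $K$,*

$$|\mathbb E_{U,y}\,\phi_y(U)|=O(\delta+d^{-K}).$$

*Proof.* Expand $\phi_y$ by Lemma 5.4 to a large fixed order $k$. By (9),

$$\mathbb E\,\phi_y(U)=\mathbb E\,\mathbb E'[P_y(\Xi)+R_y(\Xi,U)].$$

We have $|R_y(W,U)|\le d^{O(1)}(\|X\|\|W\|/d)^k$, where the exponent of $d$ does not depend on $k$. So for large $k$, the remainder contributes $O(d^{-K})$ by (7).

For Hermitian $W$ with $\|W\|\le2bd\ell$, the same expansion reads $\mathbb E_{\pi_W}\phi_y=P_y(W)+\mathbb E_{\pi_W}R_y$. Hence $|P_y(W)|=O(\delta+d^{-K})$ for these $W$.

Suppose that $\|Y\|,\|Y'\|\le bd\ell$. Then $u\mapsto P_y(Y+uY')$ is a polynomial of degree less than $k$ that obeys this bound on $[-1,1]$. Its value at $u=i$ obeys the same bound, up to a constant factor.

The complementary event has probability $e^{-\Omega(\ell^2)}$. It contributes $O(d^{-K})$ by Cauchy–Schwarz and (7). ∎

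**Lemma 5.7.** *Let $q=2$ and fix $K$. Each of the following statements holds with probability $1-O(d^{-K})$.*

*(a) Suppose that $-I/2\le X_i\le hI$ and $\tau(X_i)\le1$, where $1\le h\le d^{1/3}$ and $hb=O(d^{-\gamma})$. Let $z$ be a unit vector determined by the transcript. Then $z^\dagger X_i^Uz\le2$ for $i=1,2$.*

*(b) Let $\Pi_1,\Pi_2$ be projectors of rank $d/4$, and put $\mathcal P^U(E)=(\Pi_i^UE_i\Pi_i^U)_{i=1,2}$. If $b^2w=O(d^{-\gamma})$, then*

$$\mathcal F\big(1+\tfrac wd\mathcal P^U\mathcal F\big)^{-1}\le34\,d/w.$$

*Proof.* (a) Under $\pi_W$, equation (8) and integration by parts give

$$2d\,\mathbb E\big(X_i^U-\tau(X_i)I\big)=\sum_l\mathbb E\big[X_i^U,[X_l^U,W_l]\big].$$

Let $e=\max_i\|\mathbb EX_i^U-\tau(X_i)I\|$. Since $X_i^2\le h(X_i+I)$, we have $\|\mathbb E(X_i^U)^2\|\le h(e+2)$. By Cauchy–Schwarz, the right side has norm $O(\|W\|h(e+2))$. It follows that $e=O(d^{-\gamma}\ell)$.

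The function $F=z^\dagger X_i^Uz-\tau(X_i)$ satisfies $\sum_j(\partial_jF)^2\le4h^2\le4d^{2/3}$. Fact 3.2 now gives $\mathbb E_{\pi_W}F^{2p}=O(d^{-cp})$ for every fixed $p$, with $c>0$ independent of $p$. Apply Lemma 5.6 to $F^{2p}$ for large $p$, and then Markov's inequality.

(b) Let $\bar{\mathcal P}$ be the Haar average of $\mathcal P^U$. In each entry, it acts as $1/4$ on the identity and as $(d^2/16-1/4)/(d^2-1)$ on traceless matrices. So $\bar{\mathcal P}\ge1/17$. Put

$$\lambda=d/w,\qquad \mathcal Q=\mathcal F(\mathcal F+\lambda)^{-1},\qquad F(U)=\mathcal Q^{1/2}(\mathcal P^U-\bar{\mathcal P})\mathcal Q^{1/2}.$$

We bound the moments of $F$ under $\pi_W$, with the transcript held fixed.

For the mean, apply Lemma 5.4 with $k=1$ to $\tau(E_i\Pi_i^UE_i\Pi_i^U)$. The polynomial $P$ is constant, and setting $W=0$ shows that it is the Haar mean. By Hölder's inequality, the remainder is $O(\tau(E_i^2)\|X\|\|W\|/d)$. Hence $\|\mathbb E_{\pi_W}F\|=O(d^{-\gamma}\ell)$.

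For the fluctuations, take a unit vector $E'\in\mathcal H$ and let $E=\mathcal Q^{1/2}E'$. For a rotated projector $\Pi$, the gradient in $U$ of $\operatorname{tr}(A\Pi E_i\Pi)$ is $i[\Pi,E_i\Pi A+A\Pi E_i]$. Its Hilbert–Schmidt norm is at most $2\|A\Pi E_i\|_2$. Using $\mathcal Q\le\mathcal F/\lambda$ and then the budget,

$$\sum_j\|(\partial_jF)E'\|_2^2\le\frac1\lambda\sum_{t,j}\langle A_t,(\partial_j\mathcal P^U)E\rangle^2\le\frac8\lambda\sum_{t,i}\|A_{t,i}\Pi_i^UE_i\|_2^2\le8b^2wd.$$

Fact 3.2 gives $\mathbb E_{\pi_W}\operatorname{tr}F^{2p}=O(d^{2-\gamma p})$.

The function $\operatorname{tr}F^{2p}$ is a polynomial of fixed degree in the matrix entries of $\Pi_1^U,\Pi_2^U$, with coefficients at most $d^{O(1)}$. Each matrix entry is $d$ times a monomial, so Lemma 5.6 applies. For large $p$ we obtain $\|F\|\le1/34$ with probability $1-O(d^{-K})$.

On this event,

$$1-\mathcal Q+\mathcal Q^{1/2}\mathcal P^U\mathcal Q^{1/2}\ \ge\ 1-\mathcal Q+\tfrac1{17}\mathcal Q-\tfrac1{34}\ \ge\ \tfrac1{34}.$$

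The claim follows from the identity

$$\mathcal F(1+\lambda^{-1}\mathcal P^U\mathcal F)^{-1}=\lambda\,\mathcal Q^{1/2}\big(1-\mathcal Q+\mathcal Q^{1/2}\mathcal P^U\mathcal Q^{1/2}\big)^{-1}\mathcal Q^{1/2}.$$

For invertible $\mathcal F$, both sides equal $(\mathcal F^{-1}+\lambda^{-1}\mathcal P^U)^{-1}$. The general case follows by continuity. ∎

## 6 Adaptive Lower Bound for Commutativity Testing

We now prove Theorem 1.2. Since $\gamma$ is arbitrary, it suffices to rule out $n=\lfloor d^{-3\gamma}N(d,\varepsilon)\rfloor$ copies for every small fixed $\gamma$. We assume that $16$ divides $d$. Other dimensions follow by padding the states with zeros.

Let $\delta>0$ be a small constant, chosen below, and set

$$h=\max\{(d\varepsilon^4)^{2/7},(d\varepsilon^4)^{1/4}\},\quad w=\delta\min\{h,h^2\},\quad b=d^{-\gamma}/h,\quad a=8\pi\varepsilon .$$

Then $N(d,\varepsilon)=d^3/h^2$, so the strategy of Lemma 5.2 has budget $b$. We also have $a\le1/2$, $a=O(h)$, $h\le d^{2/7}$ and $b^2w\le d^{-2\gamma}$. The choice of $h$ gives

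$$d\varepsilon^4b^3/\sqrt w=d^{-3\gamma}/\sqrt\delta.\tag{11}$$

### 6.1 The Hard Instances

Split $\mathbb C^d$ into four blocks of dimension $d/4$, with projectors $\Pi_0,\dots,\Pi_3$.

**Signal.** With Pauli matrices $\mathsf X,\mathsf Z$, define on block 0

$$\Gamma_1=\mathsf Z\otimes I_2\otimes I_{d/16},\qquad \Gamma_2(\theta)=(\cos\theta\;I_2\otimes\mathsf Z+\sin\theta\;\mathsf X\otimes\mathsf X)\otimes I_{d/16}.$$

Both square to $I$, and $\Gamma_1$, $\Gamma_2$ and $\Gamma_1\Gamma_2$ are traceless. So all traces of words of length at most three are independent of $\theta$. The two matrices commute at $\theta=0$ and anticommute at $\theta=\pi/2$.

**Noise.** On blocks 1 and 2, take independent centered Gaussian Hermitian matrices $G_1,G_2$, each with covariance operator $w/d$. With probability $1-o(1)$,

$$\|G_i\|\le2\sqrt w,\qquad|\operatorname{tr}G_i|\le\ell\sqrt w.\tag{12}$$

Imposing or removing (12) changes every law below by $o(1)$ in total variation.

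**Heavy eigenvalues.** If $h\le1$, put $D_1(s)=D_2(s)=0$.

If $h>1$, fix an integer $L>3/\gamma$ and let $r=\lfloor d/(8L^2h)\rfloor$. Let $D_1(s),D_2(s)$ be diagonal matrices on block 3 with disjoint supports. The nonzero eigenvalues of $D_i(s)$ are $hx_{i,1}(s),\dots,hx_{i,L}(s)$, each with multiplicity $r$. They are defined by $x_{i,j}(1)=j$ and

$$\sum_jx_{i,j}(s)^p=\sum_jj^p+(1-s^p)\frac{\operatorname{tr}G_i^p}{rh^p},\qquad p=1,\dots,L.\tag{13}$$

Under (12), the last fraction is $o(1)$ for $p=1$, and at most $16L^2\delta$ in absolute value for $p\ge2$. The map to power sums is a local diffeomorphism at $(1,\dots,L)$, since its Jacobian is a rescaled Vandermonde matrix. For small $\delta$, (13) therefore has a smooth solution on $[0,1]$ with $|x_{i,j}(s)-j|\le1/2$ and bounded derivative. Note that $D_i(1)$ does not depend on $G_i$.

**The pair.** Define $X(\theta,s)=(X_1,X_2)$ by

$$X_1=a\Gamma_1\oplus sG_1\oplus0\oplus D_1(s),\qquad X_2=a\Gamma_2(\theta)\oplus0\oplus sG_2\oplus D_2(s).$$

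We have $\|X\|=O(h)$ and $\|\partial_sX\|=O(h)$.

Put $s_*=1$ if $h\le1$, and $s_*=0$ otherwise. For small $\delta$, the tuple $X(\theta,s_*)$ satisfies $X_i\ge-I/2$ and $\tau(X_i)\le1$. The hard states are

$$\rho=\frac{I+X_1^U}{\operatorname{tr}(I+X_1)},\qquad\sigma=\frac{I+X_2^U}{\operatorname{tr}(I+X_2)},\qquad X=X(\theta,s_*).$$

**Lemma 6.1.** *These states commute at $\theta=0$. At $\theta=\pi/2$ they are $\varepsilon$-far from commuting, also after padding with zeros.*

*Proof.* The first claim holds block by block.

For the second, let $t_i=\frac\pi{2a}\operatorname{tr}(I+X_i)\le\pi d/a$. On the signal block, $e^{it_1\rho}$ and $e^{it_2\sigma}$ are anticommuting unitaries. So their commutator has trace norm at least $d/2$.

For Hermitian $A,B$ we have $\|e^{itA}-e^{itB}\|_1\le|t|\|A-B\|_1$. Every commuting pair $\rho',\sigma'$ therefore satisfies

$$\frac d2\le\frac{2\pi d}a\big(\|\rho-\rho'\|_1+\|\sigma-\sigma'\|_1\big).$$

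The sum of the trace distances is thus at least $a/(8\pi)=\varepsilon$. ∎

### 6.2 Indistinguishability

*Proof of Theorem 1.2.* Fix a tester with $n$ copies.

*Step 1: pass to Gaussian queries.* Apply Lemma 5.2 to the input $X(\theta,s_*)^U$. If $h\le1$, then $\|X\|\le1/2$, so no proposal has $z^\dagger X_i^Uz>2$. If $h>1$, apply Lemma 5.7(a) to each proposal, conditionally on $G_1,G_2$ and with $(L+1)h$ in place of $h$. In both cases the simulation error is $o(1)$.

*Step 2: switch on the noise.* This step is needed only if $h>1$. Condition on $G_1,G_2$ and move $s$ from $0$ to $1$.

A word containing both $X_1$ and $X_2$ vanishes outside block 0, so its trace is constant in $s$. By (13), $\operatorname{tr}X_i^p$ is constant for $p\le L$. We always have $\mathcal F\le\operatorname{tr}\mathcal F\le2b^2d^3$. Proposition 5.5 with $k=L+1$ bounds the change in the transcript by

$$O\big(d^2(hb\ell)^{L+1}\big)=o(1).$$

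It remains to compare the inputs $X(0,1)^U$ and $X(\pi/2,1)^U$.

*Step 3: the noise limits the information.* Conjugate the signal block by an additional Haar unitary $V\in U(d/4)$. This does not change the law of the input.

Given $U$, the matrices $D_i(1)^U$ are known and can be subtracted. With (12) removed, the noise is Gaussian with covariance $\frac wd\mathcal P^U$. By Lemma 5.3, the strategy is equivalent to a strategy that queries the signal alone, with information operator

$$\mathcal I=\mathcal F\big(1+\tfrac wd\mathcal P^U\mathcal F\big)^{-1}.$$

This new strategy depends on $U$, but not on $V$ or $\theta$. Stop it just before $\|\mathcal I\|$ would exceed $J=34d/w$.

The operator $\mathcal I$ increases with time. Lemma 5.7(b), applied conditionally on $V$ and on noise satisfying (12), shows that stopping has probability $o(1)$ at both $\theta=0$ and $\theta=\pi/2$.

*Step 4: turn the signal.* For each fixed $U$, compress the queries of the stopped strategy to the signal block. In dimension $d/4$, they have budget $4b$ and information operator at most $J$.

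Apply Proposition 5.5 with $k=4$ to the path $(a\Gamma_1,a\Gamma_2(\theta))$, rotated by $V$. By (11), the distance between the transcripts at its two ends is

$$O\big(\sqrt{Jd}\,a^4b^3\ell^4\big)=O\big(d\varepsilon^4b^3\ell^4/\sqrt w\big)=O(d^{-3\gamma}\ell^4)=o(1).$$

Averaging over $U$ and combining the four steps, the tester's acceptance probabilities on the two ensembles differ by $o(1)$. By Lemma 6.1, a correct tester must have a difference of at least $0.98$. ∎

## 7 Estimating Moments of a State

*Proof of Theorem 1.3.*

**Lower bound.** Start from $k$ distinct numbers in $(0,1/4)$. By the Vandermonde argument used for (13), there is a smooth path of such numbers along which the first $k-1$ power sums are constant and the $k$-th changes. Let $X_s$ be diagonal, with these numbers each repeated $\lfloor d/k\rfloor$ times and zeros elsewhere.

Let $G$ be a centered Gaussian in $\mathrm{Herm}_d$ with covariance $1/(100d)$. With probability $1-o(1)$ we have $\|G\|\le1/4$. Consider the state proportional to $I+X_s^U+G$.

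The quantity $\mathbb E_G\operatorname{tr}(I+X+G)^k-\operatorname{tr}X^k$ is a unitarily invariant polynomial in $X$ of degree less than $k$. It is therefore constant along the path. So the means of $\operatorname{tr}(I+X_s^U+G)^k$ at the two ends are both $\Theta(d)$, and they differ by $\Omega(d)$.

The variances are $O(1)$ by the Gaussian Poincaré inequality, and the normalizations agree up to $O(1)$ in probability. Hence a sufficiently accurate relative estimate of $\operatorname{tr}\rho^k$ distinguishes the two ends.

Now apply Lemma 5.2 and then Lemma 5.3, which gives $\mathcal I\le100d$. Proposition 5.5 bounds the distinguishing advantage by $o(1)+O(d\,b^{k-1}\ell^k)$. This is $o(1)$ for $n=\lfloor d^{3-2/(k-1)}/\ell^6\rfloor$.

**Upper bound.** Take independent estimates $\rho_1,\dots,\rho_{k-1}$ from Fact 3.1. Measure the Hermitian part of $\rho_1\cdots\rho_{k-1}$ on $n$ fresh copies and average. Put $t=\|\rho\|_k\ge d^{1/k-1}$.

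Expand $\operatorname{tr}(\rho\rho_1\cdots\rho_{k-1})$ in the errors $W_i=\rho_i-\rho$. Apart from $t^k$, each term has the form

$$\operatorname{tr}(\rho^{a_1}W_{i_1}\cdots\rho^{a_j}W_{i_j}),\qquad 1\le j\le k-1,\quad \textstyle\sum_l a_l=k-j.$$

By independence and Fact 3.1, its second moment is at most $(3/n)^j\prod_l\operatorname{tr}\rho^{2a_l}$.

Hölder's inequality gives $\operatorname{tr}\rho^{2a}\le t^{2a}d^{(1-2a/k)_+}$. By convexity, the sum of these exponents of $d$ is at most $j-1+(2j/k-1)_+$. The second moment divided by $t^{2k}$ is therefore at most

$$(3/n)^j\,d^{\,3j-1-\min\{1,2j/k\}}\le\big(3d^{3-2/(k-1)}/n\big)^j.$$

With high constant probability, the measured observable has norm $O((t+\sqrt{d/n})^{k-1})$. The relative variance of the last measurement is then

$$O\big(d^{2-2/k}/n+d^{3k-3}/n^k\big).$$

For $k\ge3$ we have $3-3/k\le3-2/(k-1)$. All these quantities are thus small when $n$ is a large constant multiple of $d^{3-2/(k-1)}$. Chebyshev's inequality completes the proof. ∎

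## References

- [AGZ10] G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices.* Cambridge University Press, 2010.
- [AISW20] J. Acharya, I. Issa, N. Shende, A. Wagner. Estimating quantum entropy. IEEE J. Sel. Areas Inf. Theory, 2020.
- [BCFJS96] H. Barnum, C. Caves, C. Fuchs, R. Jozsa, B. Schumacher. Noncommuting mixed states cannot be broadcast. Phys. Rev. Lett., 1996.
- [BCL20] S. Bubeck, S. Chen, J. Li. Entanglement is necessary for optimal quantum property testing. FOCS 2020.
- [BFRSW00] T. Batu, L. Fortnow, R. Rubinfeld, W. Smith, P. White. Testing that distributions are close. FOCS 2000.
- [CDKS18] C. Canonne, I. Diakonikolas, D. Kane, A. Stewart. Testing conditional independence of discrete distributions. STOC 2018.
- [CGM09] B. Collins, A. Guionnet, E. Maurel-Segala. Asymptotics of unitary and orthogonal matrix integrals. Adv. Math., 2009.
- [CHLL22] S. Chen, B. Huang, J. Li, A. Liu. Tight bounds for quantum state certification with incoherent measurements. FOCS 2022.
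- [CHLLS23] S. Chen, B. Huang, J. Li, A. Liu, M. Sellke. When does adaptivity help for quantum state learning? FOCS 2023.
- [CLO22] S. Chen, J. Li, R. O'Donnell. Toward instance-optimal state certification with incoherent measurements. COLT 2022.
- [DK16] I. Diakonikolas, D. Kane. A new approach for testing properties of discrete distributions. FOCS 2016.
- [FOW26] M. Fanizza, R. O'Donnell, C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.
- [GKKT20] M. Guţă, J. Kahn, R. Kueng, J. Tropp. Fast state tomography with optimal error bounds. J. Phys. A, 2020.
- [HKP20] H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. Nature Physics, 2020.
- [HT21] D. Huang, J. Tropp. Nonlinear matrix concentration via semigroup methods. Electron. J. Probab., 2021.
- [KP70] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. Studia Math., 1970.
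- [KS16] I. Kachkovskiy, Y. Safarov. Distance to normal elements in C\*-algebras of real rank zero. J. Amer. Math. Soc., 2016.
- [Liu26] Z. Liu. Optimal single-copy estimation of quantum state moments: the power of adaptivity. arXiv:2609.37781.
- [LW26] J. Lee, C. Wadhwa. Optimal purity estimation with incoherent measurements. arXiv:2609.40248.
- [PTTW25] A. Pelecanos, X. Tan, E. Tang, J. Wright. Beating full state tomography for unentangled spectrum estimation. Preprint, 2025.
- [SST26] J. Seyfried, S. Sen, M. Tomamichel. On the power of adaptivity in testing quantum states in fidelity. arXiv:2609.08733.
- [Sve26] P. Svetlichnyy. Quantum and classical independence testing in Hellinger distance and mutual information. arXiv:2612.33670.
- [Tro11] J. Tropp. Freedman's inequality for matrix martingales. Electron. Commun. Probab., 2011.
- [Wan26] Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600.
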